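# UNLEARNING IN SEMI-BANDITS BY SHUFFLING: A SHORT PROOF OF THE CATEGORY COST LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-bandit learner is category-wise stable if erasing one round of feedback barely changes its public behavior, even given the category served in that round. Anonymous (2026) determined the minimax regret of such learners on product actions, up to one logarithm. We give a shorter proof with the same parameter range, logarithm and replay guarantee. Our learner explores in shuffled order, records rewards as biased coin flips, and commits when the smallest lead in heads exceeds a random integer. An erasure can change that decision only through one comparison. Swapping two rounds shows that the erased round rarely belongs to it. This argument needs no importance weights, smoothed certificate or optimization over missing rewards. The lower bound uses two lemmas on one Bernoulli family, each valid for all gaps and group counts.

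## 1 INTRODUCTION

A store fills several display positions, watches how customers respond, and eventually settles on one display. Later a customer asks it to erase a response. The store should be able to rebuild its run from the records that remain. The rebuilt run should also usually match the original, whichever product categories that customer saw.

Anonymous (2026, Theorem 1) found the price of these requirements. Suppose a display serves $K$ of $m$ items, reward gaps are of order $\Delta$, and each position has $G$ protected groups with budget $\rho$. Over $T$ rounds, the minimax regret is $\widetilde\Theta(\min\{K\Delta T,\ m/\Delta+KG/\rho\})$. We reprove this result.

**Where is the difficulty?** A natural rule commits when the leader at every position is far enough ahead of its closest rival. With $L$ candidates per position, a given round should affect the closest comparison with probability about $G/L$, conditional on its category. But that round may itself decide which comparison is closest. If the rivals earn reward only in round $t$, whichever rival is sampled then becomes the closest. The original proof handles this dependence by smoothing the minimum over importance-weighted scores and bounding the expected movement of the result.

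**What replaces smoothing?** We keep the plain minimum and record each sampled reward as a coin flip with bias between $1/3$ and $2/3$. The coins determine the closest comparison. Because the sampling order is shuffled, they say little about which round produced which coin. We can therefore fix the closest comparison first and still treat the erased round as nearly uniform.

## 2 RELATED WORK

**Exact unlearning and the cost law.** Ullah et al. (2021) base exact unlearning on total variation stability, and Nguyen-Tang and Arora (2026) carry that approach to reinforcement learning. The model and theorem studied here belong to Anonymous (2026), whose proof is the only earlier one we know. From that paper we keep doubling phases, a randomized commitment test, extra exposure for small groups, and the principle that erasure may only hasten commitment. Our Lemma B.2 uses its row-by-row hybrid argument.

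**Shuffling and randomized response.** Our coins are randomized response (Warner, 1965), which Ren et al. (2020) apply to bandit rewards. Shuffling amplifies the privacy of such reports (Erlingsson et al., 2019; Cheu et al., 2019). Lemma A.2 is a conditional re-identification bound for shuffled reports. Bounds of this kind are known (arXiv:2511.03213), and we prove the version we need. Our contribution is to use it to make an unsmoothed stopping rule stable. Luu (2026) also exploits hidden exploration and unrecorded rounds, through the exponential and Laplace mechanisms under joint differential privacy.

**Stopping rules and lower bounds.** Releasing a winner after a margin test follows Dwork and Lei (2009). Sajed and Sheffet (2019) use fresh statistics in each phase of a private bandit learner. Lemma B.1 changes measure on the event that an arm is rarely sampled, as in Mannor and Tsitsiklis (2004).

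## 3 SETTING AND GUARANTEES

**Slates and feedback.** Each of $d$ positions has $L\ge2$ candidates. Candidates are disjoint blocks of $w$ arms, out of $m$ arms in total. A slate $j\in[L]^d$ serves $K=dw$ arms, and *coverage* means $KL=\Theta(m)$. A table $X$ has rows $X_1,\dots,X_T\in[0,1]^m$. Write $X_{u,k,a}$ for the average reward of candidate $a$ at position $k$ in round $u$.

A *causal* learner knows $T$ and chooses its slate $A_u$ from a private random *tape* and the rewards of arms served earlier. It may commit to a slate, after which it serves that slate and collects nothing. Its public transcript $Z(X)$ lists the served slates and the decisions to continue or commit, with the chosen slate.

**Erasure and replay.** The table $X^{(-t)}$ has a missing marker in place of row $t$. The runs on $X$ and $X^{(-t)}$ are the *factual* and *erased* runs. The *retained log* holds the tape, the marker, the factual exploration slates, and the rewards the factual run collected outside row $t$. A learner has *exact replay* if this log determines $Z(X^{(-t)})$ for every table, row and tape.

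**Protected groups.** At each position the candidates are partitioned into $G$ nonempty groups of arbitrary sizes. Let $V_t$ be the tuple of groups served in round $t$. On a common tape it is the same in both runs. A learner is *$\rho$-stable* if

$$d_{\rm TV}\Big(\mathcal L\big(Z(X)\mid V_t=v\big),\ \mathcal L\big(Z(X^{(-t)})\mid V_t=v\big)\Big)\le\rho \tag{1}$$

for every deterministic table, every $t$, and every $v$ of positive probability.

**Rewards and regret.** For regret bounds the table is random, is independent of the tape, and satisfies

$$\mathbb E[X_{u,i}\mid X_1,\dots,X_{u-1}]=\mu_i. \tag{2}$$

No other independence is assumed. Let $\mu_{k,a}$ be the block-average means and $j^\star$ the best slate. Slate $j$ has gap $w\sum_k(\mu_{k,j^\star_k}-\mu_{k,j_k})$. The class $\mathcal C_{\rm prod}(\Delta,C_\Delta)$ requires $\mu_{k,j^\star_k}-\mu_{k,a}\ge\Delta$ whenever $a\ne j^\star_k$, and a largest slate gap $\Delta_{\max}\le C_\Delta K\Delta$.

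The pseudo-regret of a run is the sum of its served gaps, and $R_T$ is its factual expectation. Let $M_T$ be the largest pseudo-regret among the factual run and the $T$ singly erased runs on the same table and tape. Thus $R_T\le\mathbb EM_T$. Throughout, $\iota=\log(dLT)\ge\log2$.

## 4 THE COST OF STABILITY WITHIN GROUPS

**Theorem 1 (Category cost law; Anonymous, 2026).** *There are universal constants $c_1,c_2>0$ such that, for all $T\ge1$, $0<\Delta\le1$, $0<\rho\le1$, $C_\Delta\ge1$ and all partitions into $G$ groups,*

$$c_1\min\Big\{K\Delta T,\ \frac{KL}{\Delta}+\frac{KG}{\rho}\Big\}\ \le\ \inf\ \sup_{\mathcal C_{\rm prod}(\Delta,C_\Delta)}R_T\ \le\ c_2C_\Delta\min\Big\{K\Delta T,\ \frac{KL\iota}{\Delta}+\frac{KG}{\rho}\Big\}. \tag{3}$$

*The infimum is over all causal $\rho$-stable learners. Under coverage and for fixed $C_\Delta$, the rate is $\widetilde\Theta(\min\{K\Delta T,\ m/\Delta+KG/\rho\})$. A learner with exact replay attains the upper bound without knowing $\Delta$.*

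**Two waiting times.** Noise hides a random winner for order $L/\Delta^2$ rounds. Stability keeps a learner from acting on it for order $G/(\rho\Delta)$ rounds. Each such round costs order $K\Delta$. Appendix B proves both statements, and the next section gives a learner that waits only this long, up to $\iota$.

The original statement names its Envelope learner as attaining the bound. Our proof of (3) does not use that learner. Appendix C verifies it separately, so that this clause is also covered.

## 5 EXACT REPLAY WITH A SHUFFLED DECK

**Tests and decoys.** Phases have sizes $n=1,2,4,\dots$, and a phase of size $n$ lasts $2Ln$ rounds. Each position has a deck of $2Ln$ distinguishable cards, each naming a candidate. There are $n$ *test* cards per candidate. The other $Ln$ cards are *decoys*, which name fixed members of the $G$ groups in rotation. Every group therefore has at least

$$\lfloor Ln/G\rfloor+n\ \ge\ Ln/G \tag{4}$$

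cards.

**Marks and leads.** When a test card receives block-average reward $x$, it is marked heads with probability $(1+x)/3$ and tails otherwise. If the row is missing, the card stays unmarked. Let $h_{k,a}$ and $\bar h_{k,a}$ count the heads and tails of candidate $a$ at position $k$. The *lead* of slate $j$ is the integer

$$D(j)=\min_{k,\ a\ne j_k}\big(n-\bar h_{k,j_k}-h_{k,a}\big). \tag{5}$$

With no missing row, each term equals $h_{k,j_k}-h_{k,a}$. In the form (5), marks only count against a slate, so omitting one cannot delay commitment.

**The threshold.** Set

$$\theta_n=\big\lceil\sqrt{2n\iota}\,\big\rceil,\qquad W=\Big\lceil\frac{8G}{\rho L}\Big\rceil. \tag{6}$$

The tape supplies an independent shuffle for each deck, an independent uniform draw for marking at each round and position, and an independent threshold for each phase.

> **Algorithm 1. The Shuffle learner**
>
> For $n=1,2,4,\dots$:
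> 1. Shuffle each position's deck uniformly.
> 2. In each of the next $2Ln$ rounds, deal one card per position, serve the named candidates, and mark the test cards.
> 3. Draw $H$ uniformly from $\{\theta_n+1,\dots,\theta_n+W\}$.
> 4. If some slate has $D(j)>H$, commit to it. Otherwise discard the marks and continue.
>
> A phase cut short by the horizon makes no decision.

**Theorem 2 (Shuffle learner).** *Algorithm 1 is $\rho$-stable and has exact replay. It uses neither $\Delta$ nor $C_\Delta$. On $\mathcal C_{\rm prod}(\Delta,C_\Delta)$, its $\mathbb EM_T$ is at most the right side of (3).*

The two runs differ only if the threshold equals the factual lead and the erased round marked a card in the closest comparison. These requirements contribute factors $1/W$ and $8G/L$, whose product is at most $\rho$.

## 6 CONCLUSION

Shuffled order and noisy marks make the plain smallest lead stable enough for the optimal rate. The simplification costs constant factors, since marking shrinks gaps by three and half the cards are decoys. We do not revisit the original paper's results on other labels, matroids or heterogeneous gaps.

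## PROOF GUIDE

| Claim | Route in Anonymous (2026) | Route here |
|---|---|---|
| Replay | Maximize the gate over all completions | Omit a mark (Lemma A.1) |
| Stability | Expected movement of a log-sum-exp certificate | Swap two cards (Lemmas A.2, A.3) |
| Regret | Bernstein bound for importance-weighted scores | Hoeffding bound for coins (Lemma A.4) |
| Identification floor | KL chain rule, with a separate search argument for $\Delta>1/2$ | One truncation (Lemma B.1) |
| Stability floor | Group contraction, with a separate contraction and hypercube for $G=1$ | One hybrid (Lemma B.2) |

We cite two standard inequalities.

**Hoeffding–Azuma** (Hoeffding, 1963; Azuma, 1967). If $Y_1,\dots,Y_N$ are adapted and each lies in a fixed interval of length one, then for $x\ge0$,
$$\Pr\Big\{\sum_i\big(Y_i-\mathbb E[Y_i\mid\text{past}]\big)\le-x\Big\}\le e^{-2x^2/N}.$$

**Le Cam** (Tsybakov, 2009, Section 2.4). For laws $P,Q$ on a finite set, $d_{\rm TV}(P,Q)^2\le1-\big(\sum_x\sqrt{P(x)Q(x)}\big)^2$. The sum, called the *affinity*, multiplies over independent coordinates.

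## A THE SHUFFLE LEARNER

This appendix proves Theorem 2. All runs share one tape. For every phase that fits within the horizon, we compute marks and leads from the table and tape, whether or not the phase is reached. A slate *passes* if its lead exceeds $H$. An erasure in a phase cut short by the horizon changes no slate or decision, so we assume the phase containing $t$ fits.

### A.1 Replay

**Lemma A.1 (Erasure only hastens commitment).** *Let $D$ and $D'$ be the factual and erased leads in the phase containing $t$. For distinct slates $j,j'$,*

$$D(j)\le D'(j)\le D(j)+1,\qquad D(j)+D(j')\le0. \tag{A.1}$$

*A slate that passes in either run has $D(j)>\theta_n$ and is the unique maximizer of $D$. The transcripts differ only if the erased run commits in this phase while the factual run continues. Replay is exact.*

*Proof.* Row $t$ marks at most one card per position, so erasing it raises each term of (5) by zero or one. If $j_k\ne j'_k$, then $D(j)\le h_{k,j_k}-h_{k,j'_k}$ and $D(j')\le h_{k,j'_k}-h_{k,j_k}$. This proves (A.1).

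A passing slate has $D(j)>H-1\ge\theta_n>0$, so every other slate has negative factual lead. Step 4 is therefore unambiguous, and a factual commitment forces the same erased commitment.

The runs serve the same slates through the end of this phase. If both continue, they discard their marks and agree from then on. Hence every reward the erased run reads is in the retained log, and rerunning Algorithm 1 on that log yields $Z(X^{(-t)})$. □

### A.2 Stability

Fix a deterministic table and a round $t$ in a phase of size $n$. Let $B$ list the factual marks of all test cards in this phase, indexed by card rather than by round. Let $V$ be the tuple of groups named by the cards dealt in round $t$.

**Lemma A.2 (Swapping two cards).** *For every position $k$ and every card $c$ in its deck,*

$$\Pr(c\text{ is dealt in round }t\mid B,V)\le\frac{4G}{Ln}.$$

*Proof.* Since the table is fixed, the shuffles and marks at different positions are independent. It suffices to condition on the marks $B_k=b$ and the group $V_k=g$ at position $k$.

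Let $\pi$ map that deck's cards to their rounds. The probability of a pair $(\pi,b)$ is $1/(2Ln)!$ times one factor per test card. Each factor lies in $[1/3,2/3]$ and depends only on the card, its mark and its round.

For any card $c'$, exchanging the rounds of $c$ and $c'$ is a bijection from $\{\pi(c)=t\}$ to $\{\pi(c')=t\}$. It changes at most two factors, each by a ratio of at most two. Thus

$$\Pr(\pi(c)=t,\ B_k=b)\le4\Pr(\pi(c')=t,\ B_k=b).$$

Sum over the cards $c'$ of group $g$. By (4) there are at least $Ln/G$ of them, and the right sides add to $4\Pr(V_k=g,\ B_k=b)$. □

**Lemma A.3 (Stability).** *Algorithm 1 satisfies (1).*

*Proof.* Let $j$ maximize $D$, and let $(k,a)$ attain the minimum defining $D(j)$. Break ties lexicographically. Then $j$, $k$, $a$ and $D(j)$ are functions of $B$.

Let $F$ be the event that the two decisions computed for this phase differ. By Lemma A.1, $F$ implies $D(j)\le H<D'(j)\le D(j)+1$. These are integers, so $H=D(j)$. Also, the minimum can rise only if its $(k,a)$ term rises. Round $t$ must therefore deal one of the $2n$ test cards for $j_k$ or $a$ at position $k$. Since $H$ is independent of the shuffles and marks, Lemma A.2 gives

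$$\Pr(F\mid B,V)\le\frac1W\cdot2n\cdot\frac{4G}{Ln}\le\rho.$$

Let $\mathcal R$ be the event that the phase is reached. It depends only on draws from earlier phases, so it is independent of $(F,V)$. The transcripts differ only on $\mathcal R\cap F$, and $V_t=V$ on $\mathcal R$. Hence

$$\Pr\big(Z(X)\ne Z(X^{(-t)}),\ V_t=v\big)\le\Pr(\mathcal R)\,\rho\Pr(V=v)\le\rho\Pr(V_t=v). \tag{A.2}$$

Given $V_t=v$, the shared tape thus couples the two laws in (1) with disagreement probability at most $\rho$. □

### A.3 Regret

**Lemma A.4 (Regret of all runs).** *On $\mathcal C_{\rm prod}(\Delta,C_\Delta)$, $\mathbb EM_T$ is at most the right side of (3).*

*Proof.* Fix a phase of size $n$, a position $k$ and a candidate $a\ne j^\star_k$. Condition on the shuffles. The factual difference $h_{k,j^\star_k}-h_{k,a}$ is a signed sum of $2n$ head indicators from distinct rounds. By (2) and independence of the table and tape, an indicator for candidate $a'$ has mean $(1+\mu_{k,a'})/3$ given all earlier rows and marks. The signed conditional means add to at least $n\Delta/3$. Hoeffding–Azuma gives

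$$\Pr\big(h_{k,j^\star_k}-h_{k,a}<n\Delta/3-\theta_n\big)\le e^{-\theta_n^2/n}\le(dLT)^{-2}.$$

There are at most $dLT$ choices of phase, position and candidate. So, with probability at least $1-1/T$,

$$D(j^\star)\ge n\Delta/3-\theta_n\quad\text{in every phase.}$$

Work on this event. By (A.1), every other slate has $D(j)\le\theta_n$. By Lemma A.1, no such slate passes in the factual run or in any erased run.

The slate $j^\star$ passes in all these runs once $n\Delta/3>2\theta_n+W$. Since $\theta_n\le3\sqrt{n\iota}$, this holds for

$$n\ge n_0:=\frac{1296\,\iota}{\Delta^2}+\frac{6W}{\Delta}.$$

The first such phase has $n<2n_0$, so it is scheduled to end before round $N:=8Ln_0$. Hence $M_T\le\Delta_{\max}\min\{T,N\}$ on the event. Its complement adds at most $\Delta_{\max}$ to the expectation. Using $W\le1+8G/(\rho L)$,

$$\mathbb EM_T\le2C_\Delta K\Delta\min\{T,N\},\qquad N=O\Big(\frac{L\iota}{\Delta^2}+\frac{G}{\rho\Delta}\Big). \tag{A.3}$$

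This is the required bound. □

Lemmas A.1, A.3 and A.4 prove Theorem 2.

## B MATCHING LOWER BOUNDS

**One hard family.** Choose one winner per position. The arms of each block share a Bernoulli reward, independent across blocks and rounds. Its mean is $(1+\Delta)/2$ for winners and $(1-\Delta)/2$ otherwise. Arms outside the blocks receive zero. For every $0<\Delta\le1$, these instances lie in $\mathcal C_{\rm prod}(\Delta,1)\subseteq\mathcal C_{\rm prod}(\Delta,C_\Delta)$.

Fix a causal learner, a position $k$ and the winners at all other positions. Let $P_a$ be the law under which $a$ wins at position $k$. Let $P_0$ be the auxiliary law under which every candidate there has mean $(1-\Delta)/2$.

### B.1 Identification

**Lemma B.1 (Identification floor).** *If $t-1\le L/(512\Delta^2)$, the average of $P_a(A_{t,k}\ne a)$ over $a\in[L]$ is at least $1/4$.*

*Proof.* Put $r=\lfloor1/(64\Delta^2)\rfloor$. Let $N_a$ count the rounds before $t$ that serve $a$ at position $k$. By independence, we may generate this block's rewards from an i.i.d. list, reading the next entry each time it is served. The event $\{A_{t,k}\ne a,\ N_a\le r\}$ is then determined by the first $r$ entries, the other blocks' rewards and the tape.

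Only the law of the list differs between $P_a$ and $P_0$. One entry has affinity $\sqrt{1-\Delta^2}$. By Le Cam's inequality, the two laws of the first $r$ entries are within total variation $\sqrt{1-(1-\Delta^2)^r}\le\Delta\sqrt r\le1/8$. For $r=0$ the distance is zero. Therefore

$$P_a(A_{t,k}\ne a)\ge1-P_0(A_{t,k}=a)-P_0(N_a>r)-\tfrac18.$$

Since $\sum_aN_a=t-1$, at most $(t-1)/(r+1)\le L/8$ candidates have $N_a>r$. Averaging over $a$ gives at least $1-\frac1L-\frac18-\frac18\ge\frac14$. □

### B.2 Stability

Let $\mathcal J_k$ contain one candidate from each group at position $k$, or any two candidates if $G=1$. A uniform member of $\mathcal J_k$ equals a given candidate with probability at most $1/2$, and shares its group with probability $1/G$.

**Lemma B.2 (Stability floor).** *If the learner is $\rho$-stable and $t-1\le G/(8\rho\Delta)$, the average of $P_a(A_{t,k}\ne a)$ over $a\in\mathcal J_k$ is at least $1/4$.*

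*Proof.* Write $g(a)$ for the group of $a$. Let deterministic tables $X,X'$ differ only in block $(k,a)$ of row $s$. On a common tape they give the same $V_s$. If its $k$th entry is not $g(a)$, the changed block is unseen and the runs coincide. For any other value of $V_s$, (1) puts both conditional transcript laws within $\rho$ of the law for their common erased table. Thus

$$d_{\rm TV}\big(\mathcal L(Z(X)),\mathcal L(Z(X'))\big)\le2\rho\Pr\big(A_{s,k}\in g(a)\big). \tag{B.1}$$

The right side depends only on the rows before $s$.

Let $Q_s$ draw the first $s$ rows as in $P_0$ and the rest as in $P_a$. Then $Q_0=P_a$, and $A_t$ has the same law under $Q_{t-1}$ and $P_0$. Couple $Q_{s-1}$ and $Q_s$ so that their tables can differ only in block $(k,a)$ of row $s$, and do so with probability $\Delta$, independently of the other rows. The rows before $s$ follow $P_0$. Averaging (B.1) and summing over $s$ gives

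$$P_a(A_{t,k}=a)\le P_0(A_{t,k}=a)+2\rho\Delta\sum_{s<t}P_0\big(A_{s,k}\in g(a)\big).$$

The average of the right side over $\mathcal J_k$ is at most $\frac12+2\rho\Delta(t-1)/G\le\frac34$. □

### B.3 Assembly

*Proof of Theorem 1.* Draw the winners independently and uniformly, from $[L]$ for Lemma B.1 or from the sets $\mathcal J_k$ for Lemma B.2. Apply the lemma at each position, conditional on the other winners. A wrong choice costs $w\Delta$, so each round covered by the lemma has average regret at least $K\Delta/4$.

For any $x>0$, at least $\min\{T,x\}$ rounds satisfy $t-1\le x$. Taking the better of the two priors,

$$\sup R_T\ge\frac{K\Delta}{4}\min\Big\{T,\ \max\Big\{\frac{L}{512\Delta^2},\frac{G}{8\rho\Delta}\Big\}\Big\}\ge\frac1{2080}\min\Big\{K\Delta T,\ \frac{KL}{\Delta}+\frac{KG}{\rho}\Big\}.$$

Theorem 2 supplies the upper bound and the attaining learner. □

## C THE ORIGINAL ENVELOPE LEARNER

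Theorem 1 is now proved. This appendix checks that the learner named by Anonymous (2026) also attains it, with its original constants. The argument condenses theirs, and estimate (C.1) is due to them.

**The learner.** Phases last $n=1,2,4,\dots$ rounds, with the last truncated at $T$. Independently across rounds and positions, candidate $a$ is served with probability $q_{k,a}=1/(2L)+1/(2G|g(a)|)$. Let $\tau\le2L$ and $\Lambda\le2G$ be the reciprocals of the smallest candidate probability and the smallest group probability. Summing over the present rows of a phase, define

$$z_{k,a}=\sum_u\frac{\mathbf 1\{A_{u,k}=a\}X_{u,k,a}}{q_{k,a}},\qquad C_j(z)=-\tau\log\sum_{k,\ a\ne j_k}e^{(z_{k,a}-z_{k,j_k})/\tau}.$$

Put $\beta=2(\sqrt{n\tau\iota}+\tau\iota)$ and draw $U$ uniformly from $[0,1)$. The learner proposes the score leader $j$, breaking ties with its tape. It commits if $C_j(z)>\tau+2\beta+Ue\Lambda/\rho$, and otherwise resets its scores. If row $t$ is missing, it adds $\mathbf 1\{A_{t,k}=j_k\}/q_{k,j_k}$ to each $z_{k,j_k}$ after choosing $j$ and before testing.

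**Proposition C.1 (Envelope learner).** *The conclusions of Theorem 2 hold for this learner.*

*Proof. Replay.* Let $z^0$ be the scores without row $t$. For any slate $j$, let $C(j)$ and $C'(j)$ be the values tested in the factual and erased runs if $j$ is proposed. Put $I_{k,a}=\mathbf 1\{A_{t,k}=a\}/(\tau q_{k,a})\in[0,1]$. At most one of these is nonzero per position.

Relative to $z^0$, the margin $z_{k,j_k}-z_{k,a}$ moves by an amount in $[-\tau I_{k,a},\tau I_{k,j_k}]$ in the factual run, and by $\tau I_{k,j_k}$ in the erased run. Hence

$$C(j)\le C'(j)\le\tau+\min\{C(j),C_j(z^0)\}.$$

A slate passing either test therefore has $C(j)>2\beta$ and $C_j(z^0)>2\beta$. Since $C_j$ is at most each margin, that slate is the unique leader in both runs. A factual commitment thus forces the same erased commitment, and replay follows as in Lemma A.1.

*Stability.* Condition on the tie draws, the phase's other probes, and the groups $V$ of the probe in round $t$. This fixes $z^0$ and its leader $j$. The decisions differ only if the threshold lies in $[C(j),C'(j))$. Normalize the exponential terms of $C_j(z^0)$ to weights $\alpha_{k,a}$ summing to one. By $e^x\le1+(e-1)x$ on $[0,1]$ and Jensen's inequality,

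$$\frac{C'(j)-C(j)}{\tau}\le\log\sum\alpha_{k,a}e^{I_{k,a}}-\log\sum\alpha_{k,a}e^{-I_{k,j_k}}\le\sum\alpha_{k,a}\big((e-1)I_{k,a}+I_{k,j_k}\big). \tag{C.1}$$

Each $I_{k,a}$ has conditional mean at most $\Lambda/\tau$, so the interval has expected length at most $e\Lambda$. The threshold is independent with density $\rho/(e\Lambda)$. The decisions therefore differ with conditional probability at most $\rho$, and (A.2) applies unchanged.

*Regret.* One round's contribution to $z_{k,a}-z_{k,j^\star_k}$ has absolute value at most $\tau$, conditional mean at most $-\Delta$, and conditional second moment at most $2\tau$. Take $\lambda=\min\{1/\tau,\sqrt{\iota/(n\tau)}\}$. Iterating $e^x\le1+x+x^2$ for $|x|\le1$ and applying Markov's inequality gives

$$\Pr\big(z_{k,j^\star_k}-z_{k,a}<n\Delta-2\beta\big)\le e^{2n\tau\lambda^2-2\beta\lambda}\le e^{2\iota-4\iota}=(dLT)^{-2}.$$

With probability at least $1-1/T$, all margins of $j^\star$ in all phases are thus at least $n\Delta-2\beta$. Then every other slate has $C(j)\le2\beta$ and passes in no run. Also $C(j^\star)\ge n\Delta-2\beta-\tau\iota$, which exceeds every threshold once $n\Delta>4\beta+\tau\iota+\tau+e\Lambda/\rho$. The first such phase is scheduled to end by round $O(L\iota/\Delta^2+G/(\rho\Delta))$, so (A.3) holds. □
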